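\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\ystat}{y_{\mathrm{stat}}}
\newcommand{\beff}{\beta_{\mathrm{eff}}}
\newcommand{\dd}{\mathrm{d}}
\allowdisplaybreaks

\title{Rotating Messages and the Long-Run Value of Dynamic Persuasion in SIS Epidemics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a susceptible-infected-susceptible (SIS) epidemic in which a sender privately informs individuals about their infection status, and individuals revise their response to each message by the Smith dynamics. We ask whether dynamic signals outperform static ones in the long run. The disease is assumed to be endemic, and protection to be worthwhile for infected individuals but not for susceptible ones. We exclude the case in which an uninformative static signal already sustains full protection. First, with $m\ge2$ messages, we determine the minimal time-averaged infection level exactly, provided that the effect of protection on infectiousness is below a threshold depending on $m$ and the other parameters. This level is strictly below the static optimum and is approached by rotating among the messages. Moreover, every nearly optimal policy is nearly uninformative on average. Second, without that proviso, we show that the minimum exceeds the full-protection level by $\Gamma/m+O(m^{-2})$ for an explicit $\Gamma>0$. Third, with two messages and infected individuals always alerted, we determine the minimal limit superior of the infection level, and thus exactly when a lasting gain in this sense is possible.
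\end{abstract}

\section{Introduction}

When infections are asymptomatic, individuals depend on alerts to decide whether to protect themselves. An authority that issues more false alarms reaches more susceptible individuals, but it also weakens their reason to comply. Bayesian persuasion \cite{kg} describes this trade-off at equilibrium. Behavior adjusts gradually, however, and an authority that keeps changing its alerts can keep the population away from equilibrium indefinitely.

Hota, Satapathi and Maitra \cite{hsm} introduced persuasion into the SIS model, characterized the stationary Nash equilibrium (SNE), and modeled adjustment by the Smith dynamics \cite{smith,sandholm}. Maitra, Hota and Par\'e \cite{mhp} found the optimal static binary signal when infected agents are always alerted and protection is costly. They also posed the problem of minimizing the integral of the infected proportion over time-varying signals, and solved a smoothed version numerically. In their example the dynamic signal does better at first, but it converges to the static one and its advantage fades. Later work treats a discrete-time model with obedient recommendations that minimize the next infection level \cite{mh}, and logit learning without a sender \cite{mpe}. To our knowledge, it has not been asked whether the advantage of dynamic signals must fade, or how low they can hold the epidemic permanently.

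Outside epidemic models, a sender is known to be able to beat the static value against some learning receivers \cite{cl,jp,lc}, although not against receivers with no swap regret \cite{lc}. The gains in those papers are established by examples. Building up and then spending credibility is studied in \cite{avw,ae}, where reputation or trust is a single state variable. Varying the appearance of a warning to counter habituation has been studied experimentally \cite{poly}. In our problem each message has its own compliance level, Bayes' rule couples these levels, and the prior is an epidemic state driven by all of them.

We determine the long-run value of this problem under the Smith dynamics and the cost and rate assumptions of \cite{mhp} (Assumption~\ref{as}).
\begin{itemize}
\item Suppose that protection has a sufficiently small effect on the infectiousness of its user. With $m\ge2$ messages, the optimal time average is then approached by giving almost everyone the same message and changing that message cyclically. This beats every static signal, and revealing information carries a cost at least proportional to the amount revealed (Theorem~\ref{th:exact}).
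\item For an effect of any size, the optimal time average exceeds the full-protection level by $\Gamma/m+O(m^{-2})$ (Theorem~\ref{th:asym}). Additional messages are therefore valuable, although they are useless to a static sender.
\item With two messages and infected agents always alerted, as in \cite{mhp}, the smallest limit superior is approached either at the static optimum or by alternating between telling the truth and alerting everyone. We give the exact criterion (Theorem~\ref{th:truth}).
\end{itemize}
The lower bounds hold for all measurable policies. They use storage functions, as is customary for average-cost control \cite{aar}, and the upper bounds use averaging \cite{svm}. The main new tool is Lemma~\ref{le:key}, a sharp inequality between current protection and the growth of noncompliance.

\section{SIS Epidemic under Dynamic Persuasion}

We use the model of \cite{hsm,mhp} with $m\ge2$ messages. Let $y$ be the infected proportion. Message $j$ is sent to a susceptible agent with probability $s_j$ and to an infected agent with probability $i_j$. A \emph{policy} is a measurable choice of the probability vectors $s(t)$ and $i(t)$. Message $j$ reaches a proportion $n_j=(1-y)s_j+yi_j$ of the agents, and their posterior probability of infection is $\pi_j=yi_j/n_j$. We put $\pi_j=0$ if $n_j=0$; this convention matters only in Section~\ref{sec:truth}. Informativeness is measured by the total variation distance
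\[
D=\tfrac12\sum_j|s_j-i_j|=1-\sum_j\min\{s_j,i_j\}.
\]

Protection multiplies susceptibility by $\alpha\in(0,1)$ and lowers the transmission rate from $\beta_U$ to $\beta_P$. We allow $\beta_U=\beta_P$, and write
\[
\kappa=1-\alpha,\qquad \delta=\beta_U-\beta_P\ge0,\qquad \beta(z)=\beta_P+\delta z.
\]
Let $z_j$ be the proportion of agents who stay unprotected on receiving $j$. The unprotected proportions of susceptible and infected agents are $Z_S=\sum_js_jz_j$ and $Z_I=\sum_ji_jz_j$, so $|Z_S-Z_I|\le D$. With recovery rate $\gamma>0$,
\begin{equation}\label{eq:y}
\dot y=\big((1-y)\beff-\gamma\big)y,\qquad \beff=\beta(Z_I)(\alpha+\kappa Z_S).
\end{equation}
The endemic levels under full protection and no protection are $y_P=1-\gamma/(\alpha\beta_P)$ and $y_U=1-\gamma/\beta_U$.

Protection costs $C_P$, an unprotected infected agent pays $C_U$, and becoming infected causes a loss $L>0$. Put $d=C_U-C_P$ and
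\[
K(y,z)=\frac{C_P-\kappa L\beta(z)y}{d},\qquad A(y,z)=(1-y)\big(1+K(y,z)\big)-1 .
\]
Along a trajectory, $K$ and $A$ stand for their values at $(y,Z_I)$. In units of $d$, the net loss from protecting is $-1$ for an infected agent, $K$ for a susceptible agent, and $A$ for an uninformed agent. For a recipient of $j$ it is $\ell_j=(1-\pi_j)K-\pi_j$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
n_j(1+\ell_j)=(1+A)s_j,\qquad \sum_jn_j\ell_j=A.
\end{equation}
Writing $x^\pm=\max\{\pm x,0\}$, the Smith dynamics with revision rate $\lambda>0$ is
\begin{equation}\label{eq:z}
\dot z_j=\lambda d\,\big((1-z_j)\ell_j^+-z_j\ell_j^-\big).
\end{equation}
For $m=2$ and $\lambda=1$, this is \cite[Eq.~(13)]{hsm}.

\begin{assumption}\label{as}
We have $C_P<C_U$, $\gamma<\alpha\beta_P$, $C_P>\kappa L(\beta_U-\gamma)$ and $A(y_P,0)>0$. The initial state satisfies $0<y(0)\le y_U$ and $z_j(0)\in(0,1]$ for all $j$.
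\end{assumption}

The first three inequalities are those of \cite{mhp}. The fourth excludes the case in which an uninformative static signal sustains full protection. Assumption~\ref{as} is in force throughout.

Since $\alpha\beta_P\le\beff\le\beta_U$, every policy keeps $y$ in $[\underline y,y_U]$, where $\underline y=\min\{y(0),y_P\}$, and gives $\liminf y\ge y_P$. The vector field is Lipschitz there, uniformly in the signal, and each $z_j$ stays positive. For $y\le y_U$ we have $K>0$, $-1<A\le K$ and $-1\le\ell_j\le K$. Both $K$ and $A$ are decreasing in $y$ and nonincreasing in $z$. As $K$ is positive and affine in $z$,
\begin{equation}\label{eq:ustar}
\frac{(1-z)\,y}{(1-y)K(y,z)}\le u^*(y):=\frac{y}{(1-y)K(y,0)}=\frac{y}{y+A(y,0)}.
\end{equation}

Our objective is the long-run form of the cost in \cite{mhp}:
\[
J=\limsup_{T\to\infty}\frac1T\int_0^Ty\,\dd t,\qquad V_m=\inf_{\text{policies}}J.
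\]
The benchmark is \cite[Theorem~2]{mhp}. Among static binary signals that always alert infected agents, the smallest SNE level $\ystat\in(y_P,y_U)$ solves
\begin{equation}\label{eq:stat}
(1-y)\beta_P\big(1-\kappa u^*(y)\big)=\gamma .
\end{equation}
The optimal signal leaves a susceptible agent unalerted with probability $\mu_S^{\max}=1-u^*(\ystat)\in(0,1)$.

\begin{remark}
The usual obedience argument extends this benchmark to every static signal. At an SNE, $z_j<1$ requires $\ell_j\le0$. Hence $\sum_j(1-z_j)n_j\ell_j\le0$, that is, $(1-y)K(1-Z_S)\le y(1-Z_I)$. By \eqref{eq:ustar}, $1-Z_S\le u^*(y)$, and so $y\ge\ystat$.
\end{remark}

\section{Optimal Rotating Signal}

The \emph{rotation} with parameters $h>0$ and $\epsilon\in(0,1)$ makes the messages active in cyclic order, each for a time $h$. The active message has $(s_j,i_j)=(1,1-\epsilon)$. Each idle message has $(s_j,i_j)=(0,\epsilon/(m-1))$. Thus $D=\epsilon$. An idle message is proof of infection, so compliance with it recovers.

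Let $(\hat y_m,\hat z_m)$, with $\hat z_m\in(0,1)$, solve
\begin{equation}\label{eq:rot}
(1-y)\beta(z)(\alpha+\kappa z)=\gamma,\qquad (m-1)z=(1-z)A(y,z).
\end{equation}
There is exactly one solution. Indeed, along the first curve $y$ increases from $y_P$ to $y_U$ as $z$ goes from $0$ to $1$. Meanwhile $A$ decreases from a positive value and $(m-1)z/(1-z)$ increases from $0$ to $\infty$.

We first show that rotation sustains $\hat y_m$. For $\theta\in(0,1)$, define
\[
g_\theta(y,z)=\theta\big((1-z)A(y,z)^+-zA(y,z)^-\big)-(1-\theta)z.
\]
This function is nonincreasing in $y$, and it decreases in $z$ at rate at least $1-\theta$.

\begin{lemma}[Key inequality]\label{le:key}
Let $\psi_j=1+\ell_j^+(1-z_j)/z_j-\ell_j^-\ge0$ and $E=\sum_j\psi_j-1$. Under every policy:
\begin{enumerate}
\item[(a)] $\int_0^T\big(E-(m-1)\big)\dd t\le-(\lambda d)^{-1}\sum_j\log z_j(0)$ for all $T$.
\item[(b)] At all times,
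\[
E\ \ge\ A^+\,\frac{1-Z_S}{Z_S}-A^-+\frac{A^+y(1-Z_S)}{1+2K}\,D.
\]
\item[(c)] If $A>0$, then $Z_S$ and $(1-y)Z_S+yZ_I$ are both at least $A/(K+E)$.
\end{enumerate}
\end{lemma}

This lemma will supply the matching lower bounds. We prove it after the next two lemmas, which concern attainability.

\begin{lemma}\label{le:planar}
Let $b:[0,1]\to[\alpha\beta_P,\beta_U]$ be smooth with $b'>0$. Suppose that
\[
\dot y=\big((1-y)b(z)-\gamma\big)y,\qquad \dot z=\lambda d\,g_\theta(y,z)
\]
has an equilibrium with $y,z>0$. Then solutions converge to it, uniformly over initial states in $[\underline y,y_U]\times[0,1]$.
\end{lemma}

\begin{proof}
The rectangle is positively invariant. Along the increasing curve $y=1-\gamma/b(z)$, the function $g_\theta$ strictly decreases, so the equilibrium is unique in the rectangle. At the equilibrium $A>0$, and the Jacobian has sign pattern $\left(\begin{smallmatrix}-&+\\-&-\end{smallmatrix}\right)$. It is therefore asymptotically stable. In the coordinates $(\log y,z)$, the field is Lipschitz with negative divergence almost everywhere, so Green's theorem excludes periodic orbits. By the Poincar\'e--Bendixson theorem, every limit set contains the equilibrium. Stability and compactness give uniform convergence.
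\end{proof}

\begin{lemma}\label{le:avg}
For every $\eta>0$, the rotation with sufficiently small $h$ and $\epsilon$ satisfies $\limsup_{t\to\infty}|y(t)-\hat y_m|\le\eta$.
\end{lemma}

\begin{proof}
While $j$ is active, $Z_S=z_j$, $Z_I=z_j+O(\epsilon)$ and $\ell_j=A(y,z_j)+O(\epsilon)$. Idle messages have loss $-1$. With $b(z)=\beta(z)(\alpha+\kappa z)$, the averaged system at $\epsilon=0$ is
\[
\dot y=\Big(\frac{1-y}{m}\sum_jb(z_j)-\gamma\Big)y,\qquad \dot z_j=\lambda d\,g_{1/m}(y,z_j).
\]
Here the differences $|z_j-z_k|$ decay exponentially, at rate at least $\lambda d/2$. On the invariant plane $z_1=\dots=z_m$, Lemma~\ref{le:planar} applies with equilibrium $(\hat y_m,\hat z_m)$. By continuous dependence on the initial state, there is a $T_0$ such that every averaged solution starting in $[\underline y,y_U]\times[0,1]^m$ has $|y(T_0)-\hat y_m|\le\eta/2$.

Over any interval of length $mh$, the increment of the true state is $mh$ times the averaged field, up to $O(h^2+h\epsilon)$. By Gronwall's inequality, on any window $[t,t+T_0]$ the true solution is within $O(h+\epsilon)$ of the averaged solution started from the same state. The estimate is uniform in $t$. Hence $|y(t+T_0)-\hat y_m|\le\eta$ for all $t\ge0$ when $h$ and $\epsilon$ are small.
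\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:key}]
By \eqref{eq:z}, $\frac{\dd}{\dd t}\sum_j\log z_j=\lambda d\,(E-(m-1))$. Since $z_j\le1$, (a) follows.

By \eqref{eq:bayes}, some message has $\ell_j\ge A$, and hence $\psi_j\ge1-A^-$. This proves (b) when $A\le0$. From now on let $A>0$. Then $\mathcal N=\{j:n_j>0,\ \ell_j>0\}$ is nonempty and $E\ge0$.

\emph{Case 1: $|\mathcal N|\ge2$.} For $j\in\mathcal N$ we have $E\ge1+\ell_j(1-z_j)/z_j$. Thus $E\ge1$ and
\[
z_j\ge\frac{\ell_j}{\ell_j+E-1}\ge\frac{K+E}{K+E-1}\cdot\frac{\ell_j}{\ell_j+E}.
\]
Let $f(\ell)=\ell^+(1+\ell^+)/(\ell^++E)$. For $\ell\ge0$ it equals $\ell+1-E+E(E-1)/(\ell+E)$, and its right derivative at $0$ is positive. So $f$ is convex on $\mathbb R$. By \eqref{eq:bayes} and Jensen's inequality,
\[
\frac{K+E-1}{K+E}\,Z_S\ge\frac{\sum_jn_jf(\ell_j)}{1+A}\ge\frac{f(A)}{1+A}=\frac{A}{A+E}.
\]
Consequently
\[
E-A\frac{1-Z_S}{Z_S}=A+E-\frac A{Z_S}\ge\frac{A+E}{K+E}\ge\frac AK,
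\]
which implies (b).

\emph{Case 2: $|\mathcal N|=1$.} Write $s,i,n,\ell,z$ for the quantities of this message. By \eqref{eq:bayes}, $n\ell\ge A$. Hence $n\ge A/K$, $s\ge n$ and $A/s\le1+A$. Every other message with $n_j>0$ has $n_j\le1-n$, so
\[
\psi_j=1+\ell_j=\frac{(1+A)s_j}{n_j}\ge(1+A+n)s_j\ge\Big(\frac As+n\Big)s_j .
\]
Summing these bounds, and separately using $Z_S\ge sz$, we obtain
\[
E\ge\ell\,\frac{1-z}z+\Big(\frac As+n\Big)(1-s),\qquad
A\frac{1-Z_S}{Z_S}\le\frac As\cdot\frac{1-z}z+\frac As(1-s).
\]
Since $\ell-A/s\ge A/n-A/s\ge A(s-n)$, it follows that
\[
E-A\frac{1-Z_S}{Z_S}\ge\frac{A}{1+2K}\big[(s-n)(1-z)+2(1-s)\big].
\]
Now $yD\le y(1-i)\le1-n=(1-s)+(s-n)$, and $1-Z_S\le\min\{1,(1-s)+(1-z)\}$. So the bracket is at least $yD(1-Z_S)$, and (b) holds.

For (c), part (b) gives $Z_S\ge A/(A+E)\ge A/(K+E)$. For $j\in\mathcal N$, the inequality $E\ge\psi_j-1$ gives $z_j\ge\ell_j/(K+E)$. Therefore $(1-y)Z_S+yZ_I=\sum_jn_jz_j\ge A/(K+E)$ by \eqref{eq:bayes}.
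\end{proof}

If $y$ were constant and $\delta=0$, parts (a) and (b) and Jensen's inequality would already show that rotation is optimal. Our main result also rules out any gain from inducing epidemic waves, and it extends to small $\delta>0$.

\begin{theorem}\label{th:exact}
Fix $m\ge2$ and $\alpha,\beta_P,\gamma,C_P,C_U,L$ such that Assumption~\ref{as} holds with $\beta_U=\beta_P$. There are $\delta_m,c>0$ such that, for $0\le\delta\le\delta_m$ and every $\lambda>0$,
\[
V_m=\hat y_m<\ystat .
\]
Moreover, for every policy and every $T\ge0$,
\begin{equation}\label{eq:main}
\int_0^Ty\,\dd t\ \ge\ T\hat y_m+c\int_0^TD\,\dd t-C,
\end{equation}
where $C$ depends on neither the policy nor $T$. In particular, a policy with $J\le V_m+\eta$ satisfies $\limsup_{T\to\infty}T^{-1}\int_0^TD\,\dd t\le\eta/c$.
\end{theorem}

\begin{proof}
\emph{Step 1: a supporting line for $\delta=0$.} Here $A=A(y)$ is decreasing and convex on $[0,y_U]$. Abbreviate $\hat y=\hat y_m$, $\hat z=\hat z_m$ and $\hat A=A(\hat y)>0$. Define
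\[
\zeta(y)=\frac{\alpha(y-y_P)}{\kappa(1-y)},\qquad
R(y)=\frac{1-\zeta(y)}{\zeta(y)}=\frac{y_U-y}{\alpha(y-y_P)},
\]
the latter for $y>y_P$. Then $\beff-\gamma/(1-y)=\kappa\beta_P(Z_S-\zeta(y))$. On the part of $(y_P,y_U]$ where $A\ge0$, both $A$ and $R$ are nonnegative and convex, with negative derivatives. So $AR$ is decreasing there and $(AR)''>0$.

Equation \eqref{eq:rot} reads $AR=m-1$, while \eqref{eq:stat} reads $AR=y$. Since $\ystat<1\le m-1$, we get $\hat y<\ystat$.

Let $\tau(y)=m-1-p(y-\hat y)$ be the tangent to $AR$ at $\hat y$, so that $p>0$. Choose $\epsilon_0\in(0,\hat z)$ with $\hat A(1-\epsilon_0)/\epsilon_0>\tau(0)$. Let $\omega(z)=(1-z)/z$ for $z\ge\epsilon_0$, and continue $\omega$ along its tangent for $z<\epsilon_0$. Then $\omega$ is $C^1$, convex and decreasing, and $\omega(z)\le(1-z)/z$ for $z>0$. Put
\[
r(a,z)=a^+\omega(z)-a^-,\qquad G(y)=r\big(A(y),\zeta(y)\big).
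\]
We claim that $G>\tau$ on $[0,y_U]\setminus\{\hat y\}$.

If $A(y)\ge0$ and $\zeta(y)\ge\epsilon_0$, the claim is the strict convexity of $AR$. If $\zeta(y)<\epsilon_0$, then $y<\hat y$ and $G(y)\ge\hat A\omega(\epsilon_0)>\tau(0)\ge\tau(y)$.

It remains to treat $A(y)<0$, where $G(y)=A(y)$. Let $\rho=(y-\hat y)/(y_U-\hat y)\in(0,1]$. The convexity of $A$ and the bound $R'(\hat y)/R(\hat y)<-1/(y_U-\hat y)$ give
\[
\tau(y)<(m-1)\big(A(y)/\hat A-\rho\big)\le A(y)/\hat A-\rho .
\]
If $\hat A\le1$, the right side is at most $A(y)$. If $\hat A>1$, put $x=1+A(y)\in(0,1)$. The function $1+A$ is a product of two affine functions that are positive on $[\hat y,y_U]$, so $x\ge(1+\hat A)(1-\rho)^2$. Hence
\[
1-\rho\le\sqrt{x/\hat A}\le\max\{x,1/\hat A\}\le x+(1-x)/\hat A .
\]
This rearranges to $A(y)/\hat A-\rho\le A(y)$, which proves the claim.

\emph{Step 2: a certificate for $\delta=0$.} Let $\phi(y)=-A(y)^+\omega'(\zeta(y))/(\kappa\beta_P)$, a continuous function on $[0,1)$. We keep $\phi$ and $r$ fixed as $\delta$ varies. For constants $q_\delta$ and $p_\delta$, define
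\[
H_\delta(y,z,v)=r\big(A(y,v),z\big)-(m-1)+\big(\phi(y)+q_\delta\big)\Big(\beta(v)(\alpha+\kappa z)-\frac\gamma{1-y}\Big)+p_\delta(y-\hat y_m),
\]
where $A$, $\beta$ and $\hat y_m$ are taken at $\delta$. Set $\Lambda_\delta(y,z)=H_\delta(y,z,z)$. With $q_0=0$ and $p_0=p$,
\[
\Lambda_0(y,z)=A(y)^+\big[\omega(z)-\omega(\zeta)-\omega'(\zeta)(z-\zeta)\big]+G(y)-\tau(y),\qquad\zeta=\zeta(y).
\]
By Step 1, $\Lambda_0$ is nonnegative on $[0,y_U]\times[0,1]$ and vanishes only at $(\hat y,\hat z)$. It is smooth near that point. Its Hessian there, in the coordinates $(y,z-\zeta(y))$, is diagonal with positive entries $(AR)''(\hat y)$ and $\hat A\omega''(\hat z)$.

\emph{Step 3: small $\delta$.} The solution $(\hat y_m,\hat z_m)$ of \eqref{eq:rot} is continuous in $\delta$, and $\ystat$ does not depend on $\delta$. Thus Assumption~\ref{as} and the inequality $\hat y_m<\ystat$ persist for small $\delta$. Also $\Lambda_\delta(\hat y_m,\hat z_m)=0$ by \eqref{eq:rot}.

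Choose $q_\delta$ so that $\partial_z\Lambda_\delta$ vanishes at this point. This is possible because $\beta(z)(\alpha+\kappa z)$ has a positive derivative. Then choose $p_\delta$ so that $\partial_y\Lambda_\delta$ vanishes there. As $\delta\to0$, we have $q_\delta\to0$ and $p_\delta\to p$. Hence $\Lambda_\delta\to\Lambda_0$ locally uniformly on $[0,1)\times[0,1]$, and in $C^2$ near $(\hat y,\hat z)$.

Consequently there are a disc $\mathcal U$ around $(\hat y,\hat z)$ and constants $c_1,C_0>0$ such that the following hold for all small $\delta$, all $y\in[0,y_U]$ and all $z,v\in[0,1]$:
\begin{itemize}
\item On $\mathcal U$, the function $\Lambda_\delta$ is convex and has a critical point with value $0$, so it is nonnegative.
\item For $(y,z)\in\mathcal U$, we have $A(y,v)y(1-z)/(1+2K(y,v))\ge2c_1$.
\item For $(y,z)\notin\mathcal U$, we have $\Lambda_\delta(y,z)\ge2c_1$.
\item $|H_\delta(y,z,v)-\Lambda_\delta(y,z)|\le C_0\delta|v-z|$.
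\end{itemize}
Take $\delta_m$ so small that also $C_0\delta\le c_1$ and $p/2\le p_\delta\le2p$ for $\delta\le\delta_m$. Apply Lemma~\ref{le:key}(b) and use $|Z_S-Z_I|\le D\le1$. Whether or not $(y,Z_S)\in\mathcal U$,
\[
E-(m-1)+\frac{\phi(y)+q_\delta}{y(1-y)}\,\dot y+p_\delta(y-\hat y_m)
\ \ge\ H_\delta(y,Z_S,Z_I)+\frac{A^+y(1-Z_S)}{1+2K}D\ \ge\ c_1D .
\]
Integrate over $[0,T]$. The integral of $E-(m-1)$ is bounded above by Lemma~\ref{le:key}(a). The term containing $\dot y$ is the time derivative of a function of $y$ that is bounded on $[\underline y,y_U]$. This proves \eqref{eq:main} with $c=c_1/(2p)$, and so $V_m\ge\hat y_m$. Lemma~\ref{le:avg} gives the reverse inequality.
\end{proof}

For $\delta=0$, the comparison with static persuasion is simple. The odds that a susceptible agent is protected are $y/A(y)$ under the optimal static signal, and $(m-1)/A(y)$ under rotation. The infected proportion limits the static sender, whereas the number of spare messages limits the dynamic one.

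\section{Value of Many Messages}

We now allow any $\delta$ consistent with Assumption~\ref{as}. Let
\[
c_S=\frac{\kappa}{\alpha},\qquad c_I=\frac{\delta}{\beta_P},\qquad
\chi(y)=\min\{c_S,\ (1-y)(c_S+c_I)\},\qquad \Gamma=\chi(y_P)A(y_P,0)>0.
\]

\begin{theorem}\label{th:asym}
Under Assumption~\ref{as},
\[
V_m=y_P+\frac\Gamma m+O(m^{-2})\qquad\text{as }m\to\infty,
\]
where the implied constant does not depend on $\lambda$ or on the initial state.
\end{theorem}

\begin{proof}
Put $\xi=(1-y)\big[(1+c_SZ_S)(1+c_IZ_I)-1\big]\ge(1-y)(c_SZ_S+c_IZ_I)$. Then \eqref{eq:y} becomes
\begin{equation}\label{eq:xi}
\frac{\dd}{\dd t}\log y=\alpha\beta_P\big(\xi-(y-y_P)\big).
\end{equation}

\emph{Lower bound.} If $Z_I\ge Z_S$, then $\xi\ge\chi(y)Z_S$. Otherwise,
\[
\xi\ge c_S(1-y)(Z_S-Z_I)+(1-y)(c_S+c_I)Z_I\ge\chi(y)\big((1-y)Z_S+yZ_I\big).
\]
By Lemma~\ref{le:key}(c), $\xi(E+K)\ge\chi(y)A$ when $A>0$. When $A\le0$, we have $\xi(E+1)\ge0\ge\chi(y)A$. In addition, $K\le C_P/d$ and $A(y,0)-A\le\kappa L\beta_P\xi/d$. With $C_1=1+(C_P+c_S\kappa L\beta_P)/d$, it follows that $E+C_1>0$ and
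\[
\xi\,(E+C_1)\ge\chi(y)A(y,0)^+ .
\]
The right side is Lipschitz in $y$ and equals $\Gamma>0$ at $y_P$. The arithmetic-geometric mean inequality therefore gives a constant $C_2$, independent of $m$, with
\[
\xi+\frac{\Gamma}{m^2}(E+C_1)\ge\frac2m\sqrt{\Gamma\chi(y)A(y,0)^+}\ge\frac{2\Gamma-C_2|y-y_P|}{m}.
\]
Average over $[0,T]$, and let $X_T$ be the average of $y-y_P$. By \eqref{eq:xi}, the average of $\xi$ is $X_T+o(1)$. So is the average of $|y-y_P|$, because $\liminf y\ge y_P$. Lemma~\ref{le:key}(a) now yields
\[
(1+C_2/m)X_T\ge\Gamma/m-C_1\Gamma/m^2-o(1),
\]
which is the required lower bound.

\emph{Upper bound.} Write $A_P=A(y_P,0)$ and $K_P=K(y_P,0)$. By \eqref{eq:rot}, $\hat z_m\le A_P/(m-1)$. Thus $\hat y_m-y_P=O(1/m)$ and $\hat z_m=A_P/m+O(m^{-2})$. By Lemma~\ref{le:avg},
\begin{equation}\label{eq:rotasym}
V_m\le\hat y_m=y_P+\frac{(1-y_P)(c_S+c_I)A_P}{m}+O(m^{-2}).
\end{equation}

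For the other term in $\chi$, let $m\ge3$ and reserve message $1$ as a permanent alert, with
\[
i_1=1-\epsilon,\qquad s_1=(1-2\epsilon)u^*(y_P).
\]
Rotate the other messages in slots of length $h$. The active one has $(s_j,i_j)=(1-s_1,0)$, and each idle one has $(s_j,i_j)=(0,\epsilon/(m-2))$.

We have $n_1\ell_1\le(1-y)s_1K(y,0)-(1-\epsilon)y$. This bound decreases in $y$ and equals $-\epsilon y_P$ at $y_P$. Hence eventually $\ell_1\le-\epsilon y_P/2$, so $z_1\to0$ and $\limsup Z_I\le\epsilon$.

For $j\ge2$, eventually $0\le\dot z_j\le\lambda d(K_P+\epsilon)$ while $j$ is active, and $\dot z_j=-\lambda dz_j$ while it is idle. Summing a geometric series gives
\[
\limsup_{t\to\infty}z_j\le\frac{\lambda dh(K_P+\epsilon)}{1-e^{-\lambda dh(m-2)}},
\]
which tends to $K_P/(m-2)$ as $h,\epsilon\to0$. Since $(1-y_P)(1-u^*(y_P))K_P=A_P$, the resulting bound on $\limsup\xi$ tends to $c_SA_P/(m-2)$. By \eqref{eq:xi}, $\limsup(y-y_P)\le\limsup\xi$. Thus $V_m\le y_P+c_SA_P/(m-2)$. Together with \eqref{eq:rotasym}, this completes the proof.
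\end{proof}

\begin{remark}\label{re:nec}
Some restriction on $\delta$ is necessary in Theorem~\ref{th:exact}. If $(1-y_P)c_I>y_Pc_S$, then \eqref{eq:rotasym} and Theorem~\ref{th:asym} give $V_m<\hat y_m$ for all large $m$. It is then better to keep one credible alert for infected agents and rotate the rest.
\end{remark}

\section{Optimal Signal when Infected Agents Are Always Alerted}\label{sec:truth}

We return to the policies of \cite{mhp}. There are two messages, $\bar S$ and $\bar I$, and infected agents always receive $\bar I$. The control is the false alarm probability $u=s_{\bar I}\in[0,1]$. Write $z=z_{\bar I}=Z_I$. Since $\ell_{\bar S}=K$ is bounded below by a positive constant, $z_{\bar S}\to1$ exponentially, and rotation is unavailable.

For $y\in[y_P,\ystat]$ we have $A(y,0)>0$. On this interval, define
\begin{align*}
\theta(y,z)&=\frac{z}{z+(1-z)A(y,z)^+},\\
B_{\rm alt}(y)&=\min_{0\le z\le1}\beta(z)\big(1-\kappa(1-z)\theta(y,z)\big),\\
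B(y)&=\min\big\{\beta_P(1-\kappa u^*(y)),\ B_{\rm alt}(y)\big\}.
\end{align*}
The function $B$ is continuous, positive and nonincreasing, and $B(y_P)>\alpha\beta_P$. By \eqref{eq:stat}, the equation $(1-y)B(y)=\gamma$ has a unique root $y^\circ\in(y_P,\ystat]$.

\begin{theorem}\label{th:truth}
Let Assumption~\ref{as} hold, let $\lambda>0$, and take infima over two-message policies that always alert infected agents.
\begin{enumerate}
\item[(a)] $\inf\limsup_{t\to\infty}y(t)=y^\circ$. Also $y^\circ-C/\lambda\le\inf J\le y^\circ$, with $C$ independent of $\lambda$.
\item[(b)] $y^\circ<\ystat$ if and only if $(1-\ystat)B_{\rm alt}(\ystat)<\gamma$. In that case $y^\circ$ is approached by periodic alternation between $u=0$ and $u=1$.
\item[(c)] For $\delta=0$, the condition in (b) is
\[
\mu_S^{\max}>\frac{4\ystat}{(1+\ystat)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Lower bounds.} Write $\dot z=\lambda d\,F(y,z,u)$, where
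\[
F=(1-z)\ell^+-z\ell^-,\qquad \ell=\frac{(1+K(y,z))(1-y)u}{y+(1-y)u}-1.
\]
The function $F$ is nonincreasing in $y$, and $\ell$ is increasing and concave in $u$. In this paragraph, evaluate $A$, $K$ and $\theta$ at $(y^\circ,z)$. Let $P(z)=\max\{u^*(y^\circ),(1-z)\theta\}$. Let $w(z)=(1-z)/(z+(1-z)A)$ if $A>0$, and $w(z)=0$ otherwise. The function $w$ is bounded because $A(y^\circ,0)>0$. We claim that
\begin{equation}\label{eq:cert}
(1-z)u\le P(z)+w(z)F(y^\circ,z,u)\qquad\text{for all }z,u\in[0,1].
\end{equation}
If $A\le0$, then $\theta=1$ and the claim is clear. If $A>0$, then $\ell$ vanishes at $u_0=y^\circ/((1-y^\circ)K)<1$, and $F$ is concave in $u$ on each of $[0,u_0]$ and $[u_0,1]$. So it suffices to check three points. At $u=u_0$, the claim follows from \eqref{eq:ustar}. At $u=0$ and $u=1$, the product $wF$ equals $-(1-z)\theta$ and $(1-z)(1-\theta)$, respectively, and the claim follows from $P\ge(1-z)\theta$.

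Now $\beff\ge\beta(z)(1-\kappa(1-z)u)-\beta_U(1-z_{\bar S})$ and $\beta(z)(1-\kappa P(z))\ge B(y^\circ)$. Let $\nu=\log(y/(1-y))$, so that $\dot\nu=\beff-\gamma/(1-y)$. Let $W(z)=(\kappa/d)\int_0^z\beta(v)w(v)\,\dd v$. By \eqref{eq:cert} and the monotonicity of $F$, at almost every time with $y\le y^\circ$,
\begin{equation}\label{eq:barrier}
\frac{\dd}{\dd t}\Big(\nu+\frac{W(z)}\lambda\Big)\ge\frac\gamma{1-y^\circ}-\frac\gamma{1-y}-\beta_U(1-z_{\bar S}).
\end{equation}
The last term is integrable, and $\nu+W/\lambda$ is bounded. Hence $y$ cannot remain forever below a level $y'<y^\circ$, and $\limsup y\ge y^\circ$.

On an excursion below $y'$ that starts at time $t_0$, \eqref{eq:barrier} shows that $\nu$ falls by at most
\[
\frac{W(1)}{\lambda}+\beta_U\int_{t_0}^\infty(1-z_{\bar S})\,\dd t .
\]
Since $\dd y/\dd\nu\le1/4$, letting $t_0\to\infty$ and $y'\uparrow y^\circ$ gives $\liminf y\ge y^\circ-W(1)/(4\lambda)$. This proves both lower bounds in (a).

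\emph{Attainment when $y^\circ=\ystat$.} Use the feedback $u=(1-\epsilon)\min\{1,u^*(y)\}$. Then $\ell\le-\epsilon\underline y$, so $z\to0$. Whenever $y\ge\ystat$, we have
\[
\beff\le\beta_P\big(1-\kappa(1-\epsilon)u^*(\ystat)\big)+o(1).
\]
By \eqref{eq:y} and \eqref{eq:stat}, $\limsup y\le\ystat+O(\epsilon)$.

\emph{Attainment when $y^\circ<\ystat$.} Here $B(y^\circ)=B_{\rm alt}(y^\circ)<\beta_P(1-\kappa u^*(y^\circ))$. Let $z^\circ$ be a minimizer, and put $\theta=\theta(y^\circ,z^\circ)$. Then $(1-z^\circ)\theta>u^*(y^\circ)$, so $z^\circ\in(0,1)$. Moreover $A(y^\circ,z^\circ)>0$, since otherwise \eqref{eq:ustar} would give $1-z^\circ\le u^*(y^\circ)$. Thus $\theta\in(0,1)$.

Use $u=1$ for a fraction $\theta$ of each period and $u=0$ for the rest. The plane $z_{\bar S}=1$ attracts exponentially. On it, the averaged system is that of Lemma~\ref{le:planar} with $b(z)=\beta(z)(1-\kappa\theta(1-z))$, and $(y^\circ,z^\circ)$ is its equilibrium. The argument of Lemma~\ref{le:avg} shows that $\limsup|y-y^\circ|$ tends to $0$ with the period. This completes (a). It also completes (b), since the equivalence in (b) follows from the definition of $y^\circ$.

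\emph{The case $\delta=0$.} Let $y=\ystat$ and $A=A(y,0)$. Then
\[
\max_z(1-z)\theta=\Big(\min_z\Big[\frac1{1-z}+\frac Az\Big]\Big)^{-1}=(1+\sqrt A)^{-2}.
\]
This exceeds $u^*(y)=y/(y+A)$ exactly when $(1-y)\sqrt A>2y$. Substituting $A=y\mu_S^{\max}/(1-\mu_S^{\max})$ gives (c).
\end{proof}

\section{Numerical Results}

The values below are rounded solutions of the algebraic equations above.

\subsection{Always Alerting Infected Agents}

The dynamic example of \cite{mhp} has $\alpha=0.45$, $\gamma=0.2$, $L=80$, $\beta_P=0.5$, $\beta_U=0.65$, $C_P=20$ and $C_U=25$. Here $y_P=0.111$ and $\ystat=0.468$. At $y=\ystat$, for every $z$,
\[
(1-z)\theta\le\big(1+\sqrt{A(y,1)}\big)^{-2}=0.4517<0.4521=u^*(y).
\]
Hence $y^\circ=\ystat$, which is consistent with the fading advantage seen in \cite{mhp}.

The other case also occurs. Take $\alpha=0.9$, $\gamma=0.445$, $L=80$, $\beta_P=0.5$, $\beta_U=0.501$, $C_P=20$ and $C_U=120$. Then $\ystat=0.073$, whereas fast alternation with $\theta=3/4$ sustains $0.059$.

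\subsection{Rotation}

For the example of \cite{mhp}, equation \eqref{eq:rot} gives the following levels.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
static & $m=2$ & $m=3$ & $m=5$ & $m=10$ & $m=20$ & $m\to\infty$\\ \hline
0.468 & 0.445 & 0.401 & 0.350 & 0.285 & 0.229 & 0.111\\ \hline
\end{tabular}
\end{center}
Thus always alerting infected agents, which is optimal for static signals, is strictly suboptimal here in limit superior, even with the original two messages. By Lemma~\ref{le:avg}, the entries are upper bounds on $V_m$. We do not claim that they equal $V_m$ at $\delta=0.15$. Indeed, Remark~\ref{re:nec} applies to this example for large $m$, and $\Gamma=3.68$.

\section{Conclusions}

Under the Smith dynamics and Assumption~\ref{as}, dynamic signals can lower the endemic level permanently. We found the optimal time average exactly for small $\beta_U-\beta_P$, and to first order in $1/m$ in general. We also found the optimal limit superior for two messages when infected agents are always alerted.

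The gains rely on a feature of the model of \cite{hsm,mhp}: agents revise their response to a message at a rate that does not depend on how often it is sent. Our results do not cover agents who learn only from messages that they receive. Our lower bounds also do not cover the soft-max dynamics used for computation in \cite{mhp}. These variants remain open, as does the exact value of $V_m$ for fixed $m$ and large $\beta_U-\beta_P$.

\end{document}
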